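\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathfrak{X}}
\newcommand{\Y}{\mathfrak{Y}}
\newcommand{\Z}{\mathfrak{Z}}
\newcommand{\V}{\mathfrak{V}}
\newcommand{\W}{\mathfrak{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\lo}[1]{{#1}^{\cL}}
\newcommand{\up}[1]{{#1}^{\cU}}
\newcommand{\lp}{\leq_p}
\newcommand{\St}{\mathit{St}}
\newcommand{\RP}{\mathit{RP}}
\newcommand{\WF}{\mathit{WF}}
\newcommand{\KK}{\mathit{KK}}
\newcommand{\ST}{\mathit{ST}}
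\newcommand{\Ult}{\mathit{Ult}}
\DeclareMathOperator{\lub}{lub}
\DeclareMathOperator{\glb}{glb}
\DeclareMathOperator{\lfp}{lfp}

\title{Approximation Fixpoint Theory Beyond Flowers:\\ Exact Conditions for Stable Revision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consistent Approximation Fixpoint Theory (AFT) obtains its stable and well-founded semantics from one theorem: stable revision is an increasing, monotone operator on the cpo of reliable and prudent approximants. Vanbesien, Bogaerts and Denecker proved this for approximants that decompose into a lower and an upper bound, assuming completeness of the spaces of bounds and four interlattice properties. We determine exactly which decomposable spaces satisfy the theorem for all approximators: the space must be a cpo, and so must the upper bounds of the approximants that respect any given lower bound. In particular, two of the four properties are superfluous. This admits a non-convex space, the \emph{Horn sets}, that the earlier axioms exclude. Consider the intersection-closed spaces of non-empty subsets of a bounded-complete cpo that contain all principal upsets and downsets and use their downsets as upper bounds. Among these, the Horn sets form the largest space in which the theorem holds, and they give the most precise well-founded fixpoint.
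\end{abstract}

\section{Introduction}
Approximation Fixpoint Theory \citep{DMT00} assigns semantics to a non-monotonic operator $O$ through a monotone operator $A$ on approximations of the elements on which $O$ acts. The stable and well-founded fixpoints come from a second operator, the \emph{stable revision} of $A$. In consistent AFT, where contradictory approximations are not available, it takes some work to see that this second operator exists and is monotone. \citet{DMT04} proved this for intervals in a complete lattice. \citet{CRS18} allowed the two ends of an interval to come from different lattices, linked by \emph{interlattice properties}, and \citet{PKDB24} placed such spaces in a categorical setting.

\paragraph{Axioms for Consistent AFT}
The most general version of the theorem that we know is the main theorem of \citet{VBD25}. There, an approximant is any object that can be decomposed into a lower and an upper bound. The lower bounds must form a bounded-complete cpo, the upper bounds must form a complete lattice, and four interlattice properties must hold. The leading instance is the space of \emph{flowers}, the closed convex sets with a least element. These axioms are sufficient. We ask which axioms are necessary, and how far beyond flowers the theory extends. Two logic programs illustrate what is at stake. In both, $O$ is the immediate consequence operator.

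\paragraph{Motivating Example from Aggregates}
A convex set cannot record that two atoms have the same truth value while leaving that value open.

\begin{example}\label{ex:count}
Consider the program
\[
p \leftarrow \mathrm{count}\{p,q\}\neq 1. \qquad q \leftarrow \mathrm{count}\{p,q\}\neq 1. \qquad r\leftarrow \neg p. \qquad r \leftarrow r.
\]
\end{example}

The first two rules are due to \citet{AF14}, who argue that they should make $p$ and $q$ true. The two atoms have the same definition, so the count cannot be $1$, so both hold. After this, $r$ has only itself for support, and we expect the model $\{p,q\}$. However, the range of $O$ contains both $\emptyset$ and $\{p,q,r\}$, and the only flower containing both is the whole lattice. As we will see, the well-founded fixpoint on flowers excludes no interpretation at all.

\paragraph{Motivating Example from Convex Sets}
One can also try to keep convexity and give up the least element. \citet{Pol25} lists the definition of a stable operator on arbitrary convex sets as a challenge.

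\begin{example}\label{ex:convex}
Consider the program
\[
p\leftarrow \neg p\land\neg q. \qquad q\leftarrow p. \qquad q\leftarrow q.
\]
\end{example}

The range of $O$ is the convex set $\{\{p\},\{q\}\}$, and $O$ maps both its members to $\{q\}$. The most precise approximator on non-empty convex sets therefore has a single fixpoint, which singles out $\{q\}$. In that interpretation, the only rule with a true body is $q\leftarrow q$. Here the added precision forces on us the kind of self-support that stable revision is meant to remove.

\paragraph{Our Contributions}
Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:main}, replaces the axioms of \citet{VBD25} by a condition that is necessary and sufficient for their theorem to hold for all approximators. We keep their decompositions and their definition of stable revision. On spaces that are cpos, the same condition characterizes confluence of well-founded inductions. It follows that their Weak and Abstract Interlattice Lub Properties, and bounded-completeness, can all be dropped.

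The weaker condition admits the \emph{Horn sets}, which we introduce in Section~\ref{sec:horn} and which solve Example~\ref{ex:count}. If the exact space has a three-element chain, no decomposition of the Horn sets satisfies the earlier axioms. In Section~\ref{sec:hierarchy} we study intersection-closed spaces of sets that contain the principal upsets and downsets and use their downsets as upper bounds. The Horn sets form the largest such space in which the main theorem holds, and they give the most precise well-founded fixpoint. We also show that the problem in Example~\ref{ex:convex} does not depend on how stable revision is defined.

Several ideas come from earlier work. Inductions on non-convex sets of lattice elements were introduced by \citet{BVD16}. Horn sets are a relative of their approximations, although we prove no formal correspondence. Our sufficiency proof follows the outline of \citet{DMT04}, with new arguments where that outline relies on lattice operations. Our necessity proof builds on the converse of the least fixpoint theorem by \citet{Mar76}. Section~\ref{sec:prel} collects the background.\footnote{Complete proofs are given in the supplementary material at the end of this paper. We use the axiom of choice freely.}

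\section{Preliminaries}\label{sec:prel}
A \emph{cpo} is a poset in which every chain, including the empty one, has a least upper bound (lub). It is \emph{bounded-complete} if every non-empty subset has a greatest lower bound (glb). We write $x\wedge y$ for $\glb\{x,y\}$, and $x^\uparrow$ and $x^\downarrow$ for the sets of elements above and below $x$. A set $S$ is a \emph{downset} if $x^\downarrow\subseteq S$ for all $x\in S$, and \emph{convex} if $x^\uparrow\cap y^\downarrow\subseteq S$ for all $x,y\in S$. A subset of a bounded-complete cpo is \emph{closed} if it contains the lub and the glb of each of its non-empty chains. A \emph{flower} is a closed convex set with a least element. A \emph{pre-fixpoint} of a possibly partial map $f$ is an element $x$ of its domain with $f(x)\leq x$.

\begin{theorem}[\citealp{Mar76}]\label{thm:mark}
A non-empty poset is a cpo if and only if every monotone operator on it has a least fixpoint.
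\end{theorem}

The remaining notions in this section are those of \citet{VBD25}. We separate the structure needed to define stable revision from the axioms used to prove that it behaves well.

\begin{definition}[Composition structure]\label{def:comp}
Let $\preceq$ be a partial order on $\cL\cup\cU$ with least element $\bot\in\cL$ and greatest element $\top\in\cU$, and let $\langle\cB,\lp\rangle$ be a poset. Suppose each $\X\in\cB$ has a \emph{lower bound} $\lo\X\in\cL$ and an \emph{upper bound} $\up\X\in\cU$, and each $l\in\cL$ and $u\in\cU$ with $l\preceq u$ have a \emph{recomposition} $(l,u)\in\cB$. These data form a \emph{composition structure}, also called a \emph{decomposition} of $\cB$, if
\begin{itemize}
\item[(D1)] $l\preceq\lo{(l,u)}$ and $\up{(l,u)}\preceq u$;
\item[(D2)] $l\preceq l'\preceq u'\preceq u$ implies $(l,u)\lp(l',u')$;
\item[(D3)] $\X\lp\Y$ implies $\lo\X\preceq\lo\Y\preceq\up\Y\preceq\up\X$;
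\item[(D4)] $\X=(\lo\X,\up\X)$.
\end{itemize}
We call $\cB$ the \emph{approximation space} and its elements \emph{approximants}.\footnote{(D3) is Requirement~3 of \citet{VBD25}. Their definition of a composition poset does not repeat it, but their theorem needs it, so we read it as part of the definition. To see the need, order the intervals of $0<1$ by $(0,1)<_p(1,1)<_p(0,0)$. All other axioms hold. The monotone map $A$ with $A(0,1)=(1,1)$ and $A(1,1)=A(0,0)=(0,0)$ makes $l\mapsto\lo{A(l,1)}$ swap $0$ and $1$, so this map has no fixpoint.}
\end{definition}

Note that $(l,u)$ need not be a pair: its bounds may be tighter than $l$ and $u$.

\begin{definition}[Approximation framework]
A composition structure is an \emph{approximation framework} if $\cL$ is a bounded-complete cpo, $\cU$ is a complete lattice, and it has the following four properties.
\begin{itemize}
\item \emph{Chain Interlattice Lub}: if all members of a chain $S\subseteq\cL$ are below $u\in\cU$, then $\lub_\cL S\preceq u$.
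\item \emph{Weak Interlattice Lub}: if $l\in\cL$ and $l\preceq\up\X$, then $\lub_\cL\{l,\lo\X\}$ exists and is below $\up\X$.
\item \emph{Abstract Interlattice Lub}: a non-empty set of approximants with the same upper bound $u$ has a lub, whose upper bound is $u$ and whose lower bound is the lub of their lower bounds.
\item \emph{Interlattice Glb}: if $l\in\cL$ is below all members of $S\subseteq\cU$, then $l\preceq\glb_\cU S$.
\end{itemize}
\end{definition}

An \emph{approximator} is a $\lp$-monotone operator $A$ on $\cB$. If $\cB$ is a cpo, its least fixpoint is the \emph{Kripke-Kleene fixpoint} $\KK(A)$.

\begin{definition}[Stable revision]
Let $A$ be an approximator on a composition structure. For $l\preceq u$, put $f_u(l)=\lo{A(l,u)}$ and $g_l(u)=\up{A(l,u)}$. Thus $f_u$ is a partial map on $\cL$ and $g_l$ is a partial map on $\cU$. Whenever the right-hand sides exist, let
\[
\St^1_A(\X)=\lfp(f_{\up\X}),\qquad \St^2_A(\X)=\lfp(g_{\lo\X}),\qquad \St_A(\X)=(\St^1_A(\X),\St^2_A(\X)).
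\]
An approximant $\X$ is \emph{reliable} if $\X\lp A(\X)$. It is \emph{prudent} if $\St^1_A(\X)$ exists and $\lo\X\preceq\St^1_A(\X)$. The set of reliable and prudent approximants is $\RP(A)$. We omit the subscript $A$ when it is clear.
\end{definition}

Well-founded inductions go back to \citet{DV07}. An \emph{application refinement} of $\X$ is any $\Y$ with $\X\lp\Y\lp A(\X)$. A \emph{grounding refinement} of $\X$ is a reliable approximant $(\lo\X,u)$ with $\lo\X\preceq u\preceq\up\X$. A \emph{well-founded induction} is a sequence $(\X_i)_{i\leq\beta}$ that starts at $(\bot,\top)$, takes a refinement at each successor ordinal, and takes the lub at each limit ordinal. It is \emph{terminal} if its \emph{limit} $\X_\beta$ has no refinement other than itself. If $\cB$ is a cpo, every well-founded induction extends to a terminal one.

\begin{theorem}[\citealp{VBD25}, Theorems 3 and 4]\label{thm:old}
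For every approximator $A$ on an approximation framework, $\RP(A)$ is a cpo with least element $(\bot,\top)$, on which $\St_A$ is a well-defined, increasing and monotone operator. Its least fixpoint is the limit of every terminal well-founded induction.
\end{theorem}

\section{Approximations with Holes}\label{sec:horn}
Before turning to the general theory, we describe a space that ought to be covered by it. Fix a bounded-complete cpo $\langle\cC,\leq\rangle$, the \emph{exact space}. In Example~\ref{ex:count} we wanted to represent the interpretations in which $p$ and $q$ agree. This set has holes, but it is closed under intersection.

\begin{definition}[Horn set]
A \emph{Horn set} is a non-empty subset of $\cC$ that contains the glb of each of its non-empty subsets and the lub of each of its non-empty chains. We write $\cH$ for the family of all Horn sets.
\end{definition}

The name reflects the classical fact that, in a finite powerset lattice, these are the sets of models of satisfiable Horn theories. The flowers are exactly the convex Horn sets. Indeed, the glb of a non-empty subset $S$ of a flower lies between the least element of the flower and any member of $S$. The converse is immediate. To compare such families we use a common format.

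\begin{definition}[Set space]
A \emph{set space} over $\cC$ is a family $\cB$ of non-empty subsets of $\cC$ that contains $x^\uparrow$ and $x^\downarrow$ for all $x\in\cC$, and contains every non-empty intersection of its members. It is ordered by $\X\lp\Y$ iff $\X\supseteq\Y$. A decomposition of $\cB$ is \emph{downward} if the approximants $(\bot,u)$, for $u\in\cU$, are precisely the downsets in $\cB$.
\end{definition}

The Horn sets, the flowers and the non-empty convex sets are set spaces. So are the intervals, if $\cC$ is a complete lattice. The usual decompositions of intervals and flowers are downward. Every set space contains $\cC$ and all singletons. A subfamily has a lub exactly when its intersection is non-empty, and the lub is then that intersection.

An approximator $A$ on a set space \emph{approximates} an operator $O$ on $\cC$ if $O[\X]\subseteq A(\X)$ for all $\X$. The most precise one is the \emph{ultimate approximator} $\Ult_O$, which maps $\X$ to the smallest member of $\cB$ containing $O[\X]$.

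A set with holes cannot be recovered from its least element and a downset. We therefore let the lower bound remember the whole set.\footnote{When \citet{VBD25} relate an approximation space to an exact space, they also ask that each $(l,\top)$ describe an upward closed set. We drop this demand, since it would force convexity.}

\begin{definition}[Canonical decomposition]
For a set space $\cB$, let $\cL$ be $\cB$, ordered by $\supseteq$. Let $\cU$ be a disjoint copy of the family of downsets in $\cB$, ordered by $\subseteq$. For $H\in\cL$ and $D\in\cU$, put $H\preceq D$ iff $H\cap D\neq\emptyset$, and in that case let $(H,D)=H\cap D$. Finally, let $\lo\X=\X$, and let $\up\X$ be the smallest downset in $\cB$ that contains $\X$.
\end{definition}

\begin{prop}\label{prop:canon}
The canonical decomposition of a set space is a downward decomposition. If the space consists of Horn sets, then $\cL$ is a cpo, $\cU$ is a complete lattice, and the Chain Interlattice Lub and Interlattice Glb Properties hold.
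\end{prop}

The Weak Interlattice Lub Property, however, fails for $\cH$. If $x<y<z$, the Horn set $\{x,z\}$ meets the upper bound $y^\downarrow$ of $\{y\}$ without meeting $\{y\}$. No other choice of bounds avoids this.

\begin{prop}\label{prop:noframe}
If $\cC$ contains a chain of three elements, then no decomposition of $\cH$, downward or not, is an approximation framework.
\end{prop}

So Theorem~\ref{thm:old} cannot be applied to Horn sets over such a $\cC$, and a more general theorem is needed.

\section{Characterization of Consistent AFT}\label{sec:main}
Stable revision searches for a least upper bound $u$ that is stable under $A$, while keeping a lower bound $l$ fixed. The following condition says that this search takes place in a cpo.

\begin{definition}[Rooted structure]
For $l\in\cL$, let $\cU_l=\{\up\Z\mid \Z\in\cB,\ l\preceq\lo\Z\}$. A composition structure is \emph{rooted} if $\langle\cU_l,\preceq\rangle$ is a cpo for every $l\in\cL$. The least element of $\cU_l$ is then the \emph{root} of $l$.
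\end{definition}

For intervals and flowers, the root of $l$ is the upper bound of the singleton $\{l\}$. For a Horn set with least element $x$, it is $x^\downarrow$. We can now state our main result.

\begin{theorem}\label{thm:main}
For every composition structure, the following are equivalent.
\begin{enumerate}
\item[(1)] $\cB$ is a cpo and the structure is rooted.
\item[(2)] For every approximator $A$, the set $\RP(A)$ is a cpo with least element $(\bot,\top)$, on which $\St_A$ is a well-defined, increasing and monotone operator.
\item[(3)] $\cB$ is a cpo and, for every approximator $A$, all terminal well-founded inductions have the same limit.
\end{enumerate}
If these conditions hold, then $\St^1_A$ and $\St^2_A$ exist at every reliable approximant, and the limit in (3) is the least fixpoint of $\St_A$ on $\RP(A)$.
\end{theorem}

We call a structure satisfying these conditions \emph{admissible}, and we call this least fixpoint the \emph{well-founded fixpoint} $\WF(A)$. Condition (2) is the main conclusion of Theorem~\ref{thm:old}, so no weaker assumption on a composition structure yields that conclusion.

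The central step in the proof is to show that the revised lower bound stays below the revised upper bound. For intervals, one takes the meet of the two bounds. Here no meet is available. Instead, we use the root of each intermediate lower bound to build an approximant that refines a stage of the lower construction as well as the result of the upper one. Evaluating $A$ at that approximant compares the two.

In applications, the following special case is convenient.

\begin{corollary}\label{cor:two}
A composition structure is admissible if $\cL$ is a cpo, $\cU$ is a complete lattice, and the Chain Interlattice Lub and Interlattice Glb Properties hold.
\end{corollary}

This contains Theorem~\ref{thm:old} and removes three of its assumptions. For instance, flowers become available over an \emph{arbitrary} cpo. Let $\cL$ be that cpo, let $\cU$ consist of its non-empty downsets that are closed under lubs of chains, and put $l\preceq D$ iff $l\in D$. The approximants are the sets $(l,D)=l^\uparrow\cap D$. The bounds of an approximant are its least element and the smallest member of $\cU$ containing it. The two properties in Corollary~\ref{cor:two} hold because each $D$ is closed under lubs of chains and glbs in $\cU$ are intersections.

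By Proposition~\ref{prop:canon}, the corollary also applies to $\cH$. For Example~\ref{ex:count} and $\Ult_O$, two application refinements and one grounding refinement give the terminal well-founded induction
\[
\cC,\qquad \{\emptyset,\{r\},\{p,q\},\{p,q,r\}\},\qquad \{\{p,q\},\{p,q,r\}\},\qquad \{\{p,q\}\}.
\]
These are the three steps of our informal argument, and they end in the expected model. In contrast, let $A$ be any approximator of $O$ on flowers. Then $A(\cC)$ contains $O(\{p\})=\emptyset$ and $O(\emptyset)=\{p,q,r\}$, so $A(\cC)=\cC$. A grounding refinement of $\cC$ is a non-empty downset closed under $O$, so it contains $O(\emptyset)$ and equals $\cC$. Hence $\WF(A)=\cC$.

\section{The Top of the Hierarchy of Set Spaces}\label{sec:hierarchy}
\citet{VBD25} propose to move to a more precise space whenever the current one is too coarse. With a necessary condition at hand, we can say where this process ends for set spaces. Throughout this section, $\cC$ is a bounded-complete cpo.

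\begin{theorem}\label{thm:largest}
A set space over $\cC$ has an admissible downward decomposition if and only if all its members are Horn sets.
\end{theorem}

The largest space also gives the strongest semantics. For an admissible decomposition of a set space, let $\ST(A)$, the set of \emph{stable fixpoints}, consist of those $x\in\cC$ for which $\{x\}$ is a fixpoint of $\St_A$ in $\RP(A)$. We use two notions to express that a fixpoint does not merely support itself.

\begin{definition}[Groundedness]
A fixpoint $x$ of $O$ is \emph{strictly grounded} if no $y<x$ satisfies $O(y)\wedge x\leq y$. It is \emph{weakly grounded} if no $y<x$ satisfies $O(y)\wedge x=y$.
\end{definition}

The first notion is due to \citet{BVD15}. The second replaces pre-fixpoints by fixpoints, much as \citet{AF14} replace models of a reduct by supported models. Strictly grounded fixpoints are weakly grounded, and weakly grounded fixpoints are minimal fixpoints. In Example~\ref{ex:convex}, $y=\emptyset$ shows that $\{q\}$ is not weakly grounded.

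\begin{theorem}\label{thm:precise}
Let $O$ be an operator on $\cC$, and let $\Ult$ be its ultimate approximator on $\cH$, with the canonical decomposition. Let $A$ approximate $O$ on any set space with an admissible downward decomposition. Then
\begin{itemize}
\item $\WF(A)\lp\WF(\Ult)$,
\item $\ST(A)\subseteq\ST(\Ult)$, and
\item every element of $\ST(\Ult)$ is a weakly grounded fixpoint of $O$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:largest} concerns one particular definition of stable revision, and one might hope to get further with another. But if $\KK(A)=\{x\}$, then $\{x\}$ is the only fixpoint of $A$, and any semantics that selects a fixpoint of $A$ has to accept $x$. The next theorem therefore involves neither decompositions nor stable revision.

\begin{theorem}\label{thm:barrier}
Let $\cB$ be a set space over $\cC$ that is a cpo. Say that $\cB$ \emph{forces} $x$ for $O$ if $\KK(\Ult_O)=\{x\}$ in $\cB$.
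\begin{enumerate}
\item[(a)] $\cB$ consists of Horn sets iff, for every $O$, every forced element is weakly grounded.
\item[(b)] $\cB$ consists of flowers iff, for every $O$, every forced element is strictly grounded.
\end{enumerate}
\end{theorem}

Part (b) identifies the price of going beyond flowers, and shows that it cannot be avoided with ultimate approximators. In Example~\ref{ex:count}, the expected model $\{p,q\}$ is weakly grounded, but $y=\{p\}$ shows that it is not strictly grounded. For arbitrary convex sets, even weak groundedness is lost.

\begin{corollary}\label{cor:convex}
Suppose that $\cC$ has two incomparable elements, and let $\cB$ be the space of non-empty convex subsets of $\cC$. There is an operator $O$ on $\cC$ such that the only fixpoint of $\Ult_O$ in $\cB$ is a singleton whose element is not weakly grounded.
\end{corollary}

This limits the possible answers to the challenge of \citet{Pol25}. On non-empty convex sets, no stable operator can guarantee all three of the following: it has a fixpoint, its fixpoints are fixpoints of the approximator, and its exact fixpoints are weakly grounded.

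\section*{Conclusion}
The main theorem of consistent AFT holds for all approximators on a composition structure exactly when the approximation space is a cpo and the structure is rooted. This removes several assumptions from the previous theory and brings non-convex approximations within reach of ordinary stable revision. Among set spaces with downward decompositions, the theory extends to the Horn sets and no further. Among set spaces that are cpos, the flowers form the largest one that forces only strictly grounded fixpoints. We have not studied the cost of computing with Horn sets. It would be useful to find subspaces of $\cH$, such as those described by short Horn clauses, that are cheap to represent. By Theorem~\ref{thm:largest}, every set space inside $\cH$ already carries a stable and a well-founded semantics.

\appendix
\section{Supplementary Material: Proofs}

\subsection{Basic Facts}
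We often use that, in a cpo, the lower bounds of any subset again form a cpo.

\begin{lemma}
In every composition structure with an approximator $A$, the following hold.
\begin{itemize}
\item[(F1)] We have $l\preceq\lo\Z$ and $\up\Z\preceq u$ iff $l\preceq u$ and $(l,u)\lp\Z$. In particular, $(\bot,\top)$ is the least approximant, and $(l,u)$ is the lub of $(l,\top)$ and $(\bot,u)$.
\item[(F2)] The map $u\mapsto\up{(l,u)}$, defined for $u\succeq l$, is monotone and has values in $\cU_l$. It is defined at, and fixes, every element of $\cU_l$.
\item[(F3)] If $l\preceq l'\preceq u'\preceq u$, then $f_u(l)\preceq f_{u'}(l')\preceq g_{l'}(u')\preceq g_l(u)$.
\item[(F4)] If $\X\in\RP(A)$ and $\St(\X)=\X$, then $\St^1(\X)=\lo\X$ and $A(\X)=\X$.
\item[(F5)] Lubs of reliable approximants are reliable, and so are all members of a well-founded induction. The limit of a terminal induction is a fixpoint of $A$.
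\end{itemize}
\end{lemma}

\begin{proof}
(F1) If $l\preceq\lo\Z$ and $\up\Z\preceq u$, then $l\preceq u$ by (D3), and $(l,u)\lp\Z$ by (D2) and (D4). The converse follows from (D1) and (D3).

(F2) Monotonicity follows from (D2) and (D3), and the values lie in $\cU_l$ by (D1). If $u=\up\Z$ with $l\preceq\lo\Z$, then $(l,u)\lp\Z$ by (F1), so $u\preceq\up{(l,u)}\preceq u$.

(F3) Apply (D3) to $A(l,u)\lp A(l',u')$.

(F4) Let $p=\St^1(\X)$ and $q=\St^2(\X)$, so that $\X=(p,q)$. Then $p\preceq\lo\X$ by (D1), and $p=\lo\X$ by prudence. Hence $\lo{A(\X)}=f_{\up\X}(p)=p$ and $\up{A(\X)}=g_{p}(q)=q$. So $A(\X)=(p,q)=\X$.

(F5) If $\Y$ is the lub of reliable approximants $\X$, then each satisfies $\X\lp A(\X)\lp A(\Y)$, so $\Y\lp A(\Y)$. An application refinement $\Y$ of $\X$ satisfies $\Y\lp A(\X)\lp A(\Y)$, and grounding refinements are reliable by definition. Finally, $A(\X)$ is an application refinement of any reliable $\X$.
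\end{proof}

\subsection{Proofs for Section~\ref{sec:horn}}

\begin{proof}[Proof of Proposition~\ref{prop:canon}]
The relation $\preceq$ is a partial order, because enlarging $H$ or $D$ preserves $H\cap D\neq\emptyset$. Its least and greatest elements are the copies of $\cC$ in $\cL$ and in $\cU$. All downsets in $\cB$ contain the least element of $\cC$, so they are closed under arbitrary intersections. Hence $\cU$ is a complete lattice and $\up\X$ exists. Conditions (D1)--(D4) are immediate inclusions of sets, and $(\bot,D)=D$.

Now let $\cB\subseteq\cH$. A Horn set meets a downset iff its least element belongs to that downset. This gives the Interlattice Glb Property. Next, let $(H_i)$ be a non-empty chain in $\cB$. The least elements $m_i$ of the sets $H_i$ form a chain, with lub $m$. For each $j$, the $m_i$ with $H_i\subseteq H_j$ form a cofinal subchain inside $H_j$, so $m\in H_j$. Hence $\bigcap_i H_i\neq\emptyset$, and $\cL=\cB$ is a cpo. Applying this to the chain $(H_i\cap D)$ gives the Chain Interlattice Lub Property.
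\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noframe}]
Suppose that some decomposition of $\cH$ is an approximation framework, and write $u_x=\up{\{x\}}$.

We claim that each $H\in\cH$ has an element $r$ with $u_r\preceq u_x$ for all $x\in H$. Let $v=\glb_\cU\{u_x\mid x\in H\}$. By (D3), $\lo H\preceq u_x\preceq\up H$ for $x\in H$. The Interlattice Glb Property gives $\lo H\preceq v\preceq\up H$, so $(\lo H,v)\subseteq H$. Every $r\in(\lo H,v)$ satisfies $u_r\preceq v$ by (F1), which proves the claim.

All non-empty subsets of a three-element chain are Horn sets. Using the claim twice, we can name its elements $x,y,z$ so that $u_x\preceq u_y\preceq u_z$. Let $H=\{x,z\}$. Since $\lo H\preceq u_x\preceq u_y$, the Weak Interlattice Lub Property yields $m\in\cL$ with $m\preceq u_y$ that is above both $\lo H$ and $\lo{\{y\}}$. Then $\{y\}\lp(m,u_y)$, so the two are equal, and $\lo H\preceq m\preceq\lo{\{y\}}$. Also $u_y\preceq u_z\preceq\up H$. By (F1), $H\lp\{y\}$. This says that $y\in\{x,z\}$, a contradiction.
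\end{proof}

\subsection{Theorem~\ref{thm:main}: Sufficiency}
Nothing is assumed about lubs in $\cL$. We work instead with $\cL^*=\{\lo\Z\mid\Z\in\cB\}$, which contains all values of the maps $f_u$.

\begin{lemma}\label{lem:Lstar}
Let $\cB$ be a cpo. Then $\cL^*$ is a cpo, in which the lub of a chain $S$ is $\lo\V$ for $\V=\lub\{(l,\top)\mid l\in S\}$. If all members of $S$ are below $u\in\cU$, then so is this lub.
\end{lemma}

\begin{proof}
By (F1), $\lo\Z$ is above all members of $S$ iff $\V\lp\Z$. With (D3), this shows that $\lo\V$ is the lub of $S$ in $\cL^*$. For the last claim, let $\Z$ be the lub of the chain $\{(l,u)\mid l\in S\cup\{\bot\}\}$. Then $\lo\V\preceq\lo\Z\preceq\up\Z\preceq u$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\cB$ be a cpo and let $\X$ and $\Y$ be reliable.
\begin{itemize}
\item[(a)] $\St^1(\X)$ exists and is the least pre-fixpoint of $f_{\up\X}$.
\item[(b)] If $\X\lp\Y$, then $\St^1(\X)\preceq\St^1(\Y)$.
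\item[(c)] If $\Y\lp(\St^1(\Y),\up\Y)$, then $\Y$ is prudent. This applies in particular if $\Y=(l,u)$ with $l\preceq\St^1(\Y)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $u=\up\X$. By Lemma~\ref{lem:Lstar}, $M=\{l\in\cL^*\mid\lo\X\preceq l\preceq u\}$ is a cpo. For $l\in M$ we have $\X\lp A(\X)\lp A(l,u)$, so $f_u(l)\in M$ by (D3). By Theorem~\ref{thm:mark}, $f_u$ has a fixpoint, so its set $P$ of pre-fixpoints is non-empty.

Now consider the cpo $N=\{l\in\cL^*\mid l\preceq f_u(m)\text{ for all }m\in P\}$. For $l\in N$ and $m\in P$ we have $l\preceq m\preceq u$. So $f_u(l)$ is defined and $f_u(l)\preceq f_u(m)$. Thus $f_u$ maps $N$ into itself and has a fixpoint in $N$. This fixpoint is below every member of $P$.

(b) Let $p=\St^1(\Y)$. Then $p\preceq\up\Y\preceq\up\X$, and $f_{\up\X}(p)\preceq f_{\up\Y}(p)=p$ by (F3). Now use (a).

(c) With the same $p$, we have $\Y\lp A(\Y)\lp A(p,\up\Y)$, so $\lo\Y\preceq f_{\up\Y}(p)=p$. In the special case, $l\preceq p\preceq\up\Y\preceq u$, and (D2) applies.
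\end{proof}

In the rest of this subsection we assume condition (1) of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:upper}
If $\X$ is reliable, then $\St^2(\X)$ exists, is the least pre-fixpoint of $g_{\lo\X}$, and satisfies $\lo\X\preceq\St^2(\X)\preceq\up\X$.
\end{lemma}

\begin{proof}
Let $l=\lo\X$, and let $P$ be the set of pre-fixpoints of $g_l$. By reliability, $\up\X\in P$. Let $N=\{u\in\cU_l\mid u\preceq v\text{ for all }v\in P\}$. By (F2) and (D1), $N$ is the set of lower bounds in $\cU_l$ of $\{\up{(l,v)}\mid v\in P\}\subseteq\cU_l$. So $N$ is a cpo.

Let $u\in N$. Then $l\preceq u\preceq\up\X$, so $\X\lp A(\X)\lp A(l,u)$, and hence $g_l(u)\in\cU_l$. Moreover, $g_l(u)\preceq g_l(v)\preceq v$ for all $v\in P$. Thus $g_l$ maps $N$ into itself and has a fixpoint in $N$. This fixpoint has all the stated properties.
\end{proof}

\begin{lemma}\label{lem:key}
If $\X,\Y\in\RP(A)$ and $\X\lp\Y$, then $\St^1(\Y)\preceq\St^2(\X)$.
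\end{lemma}

\begin{proof}
Let $u=\up\Y$, $p=\St^1(\Y)$ and $q=\St^2(\X)$, and put
\[
M=\{l\in\cL^*\mid \lo\X\preceq l,\ \ l\preceq p,\ \ l\preceq q\}.
\]
We have $\lo\X\preceq\lo\Y\preceq p$ and $\lo\X\preceq q$, so $\lo\X$ is the least element of $M$. Since $p\in\cL^*$, Lemma~\ref{lem:Lstar} shows that $M$ is a cpo.

We show that $f_u$ maps $M$ into itself. Let $l\in M$. Then $\lo\X\preceq l\preceq p\preceq u\preceq\up\X$, so reliability of $\X$ and (F3) give
\[
\lo\X\preceq f_{\up\X}(\lo\X)\preceq f_u(l)\preceq f_u(p)=p.
\]
Let $r$ be the root of $l$. By (F2) and (D1), we have $l\preceq r$, $r\preceq\up{(l,u)}\preceq u$ and $r\preceq\up{(l,q)}\preceq q$. So $(l,r)$ is at least as precise as both $(l,u)$ and $(\lo\X,q)$, and (F3) gives
\[
f_u(l)\preceq f_r(l)\preceq g_l(r)\preceq g_{\lo\X}(q)=q.
\]
Hence $f_u(l)\in M$. It follows that $f_u$ has a fixpoint $l\in M$. As $p$ is its least fixpoint, $p\preceq l\preceq q$.
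\end{proof}

\begin{proof}[Proof that (1) implies (2)]
\emph{$\RP(A)$ is a cpo.} Let $S\subseteq\RP(A)$ be a possibly empty chain, with lub $\Y$ in $\cB$. By (F5), $\Y$ is reliable. For $\X\in S$, Lemma~\ref{lem:lower}(b) gives
\[
\lo\X\preceq\St^1(\X)\preceq\St^1(\Y)\preceq\up\Y\preceq\up\X.
\]
So $(\St^1(\Y),\up\Y)$ is above every member of $S$, and hence above $\Y$. By Lemma~\ref{lem:lower}(c), $\Y$ is prudent. The empty chain gives $(\bot,\top)\in\RP(A)$.

\emph{$\St$ is well-defined and increasing.} Let $\X\in\RP(A)$, $p=\St^1(\X)$ and $q=\St^2(\X)$. By prudence and Lemmas~\ref{lem:upper} and~\ref{lem:key},
\begin{equation}\label{eq:sandwich}
\lo\X\preceq p\preceq q\preceq\up\X. \tag{$\dagger$}
\end{equation}
So $\Z=(p,q)$ is defined and $\X\lp\Z$. By (F3),
\[
p=f_{\up\X}(p)\preceq f_q(p)=\lo{A(\Z)}\qquad\text{and}\qquad \up{A(\Z)}=g_p(q)\preceq g_{\lo\X}(q)=q.
\]
So $\Z$ is reliable by (F1). Lemma~\ref{lem:lower}(b) gives $p\preceq\St^1(\Z)$, and $\Z$ is prudent by Lemma~\ref{lem:lower}(c).

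\emph{$\St$ is monotone.} Let also $\Y\in\RP(A)$, with $\X\lp\Y$. By Lemma~\ref{lem:key}, $\lo\Y\preceq\St^1(\Y)\preceq q$. So $g_{\lo\Y}(q)$ is defined, and $g_{\lo\Y}(q)\preceq g_{\lo\X}(q)=q$. Lemma~\ref{lem:upper} gives $\St^2(\Y)\preceq q$, and Lemma~\ref{lem:lower}(b) gives $p\preceq\St^1(\Y)$. Hence $\St(\X)\lp\St(\Y)$.
\end{proof}

\begin{proof}[Proof that (1) implies (3) and the additional claims]
Lemmas~\ref{lem:lower} and~\ref{lem:upper} give the existence of $\St^1$ and $\St^2$ at reliable approximants. Let $\W$ be the least fixpoint of $\St$ on $\RP(A)$.

Let $\X\in\RP(A)$, with $p$ and $q$ as in \eqref{eq:sandwich}, and let $\Y$ be a refinement of $\X$. Then $\Y$ is reliable and $\X\lp\Y$, so $p\preceq\St^1(\Y)$. We claim that $\Y$ is prudent and $\Y\lp\St(\X)$.
\begin{itemize}
\item Let $\Y$ be an application refinement. By \eqref{eq:sandwich} and (F3), $\lo{A(\X)}\preceq f_{\up\X}(p)=p$ and $q=g_{\lo\X}(q)\preceq\up{A(\X)}$. So $\Y\lp A(\X)\lp\St(\X)$ and $\lo\Y\preceq p\preceq\St^1(\Y)$.
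\item Let $\Y=(\lo\X,u)$ be a grounding refinement. It is prudent by Lemma~\ref{lem:lower}(c). Since $g_{\lo\X}(u)=\up{A(\Y)}\preceq\up\Y\preceq u$, Lemma~\ref{lem:upper} gives $q\preceq u$. So $\Y\lp(p,q)$.
\end{itemize}
If $\X\lp\W$, it follows that $\Y\lp\St(\X)\lp\St(\W)=\W$. We saw that $\RP(A)$ is closed under lubs of chains in $\cB$. By transfinite induction, every member of a well-founded induction is in $\RP(A)$ and below $\W$.

Now let $\X$ be the limit of a terminal induction. By (F5), $\lo\X$ is a fixpoint of $f_{\up\X}$, so $p=\lo\X$ by prudence. Then $\St(\X)=(\lo\X,q)$, which is reliable, is a grounding refinement of $\X$. Hence $\St(\X)=\X$. Since $\X\lp\W$, we get $\X=\W$.
\end{proof}

\subsection{Theorem~\ref{thm:main}: Necessity}

\begin{lemma}\label{lem:cpo}
Condition (2) implies that $\cB$ is a cpo.
\end{lemma}

\begin{proof}
The space $\cB$ has a least element, and every chain has a cofinal well-ordered subchain. So it suffices to find a lub for each non-empty, weakly increasing sequence $(\X_i)_{i<\kappa}$ indexed by an ordinal. Write $l_i=\lo{\X_i}$ and $u_i=\up{\X_i}$. By (D3), $l_j\preceq u_i$ for all $i$ and $j$. Let $E$ be the set of approximants above all $\X_i$. We use the operator from Markowsky's proof of Theorem~\ref{thm:mark}:
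\[
A(\Z)=\begin{cases}\Z&\text{if }\Z\in E,\\ \X_j\text{ for the least $j$ with }\X_j\not\lp\Z&\text{otherwise.}\end{cases}
\]
It is monotone, every $\X_i$ is reliable, and its set of fixpoints is $E$. By (2), Theorem~\ref{thm:mark} and (F4), $E\neq\emptyset$.

For $u\in\cU$ above all $l_j$, call an index $j$ \emph{$u$-critical} if $\X_j\not\lp(l_j,u)$. The two cases in the definition of $A$ give the following.
\begin{itemize}
\item[($*$)] If $l$ is a fixpoint of $f_u$, then either $(l,u)\in E$ and $l=\lo{(l,u)}$, or $l=l_j$ for a $u$-critical $j$.
\end{itemize}

\emph{Step 1: sequences of the form $\X_i=(m_i,\top)$.} Since $m_j\preceq l_j$, no index is $\top$-critical. Let $t=\up{(\bot,\top)}$. For every $l\in\cL$ we have $\up{(l,\top)}\preceq t$, so $(l,t)$ is defined and equals $(l,\top)$, by (F1) and (D2). Thus $f_t=f_\top$. As $(\bot,\top)$ is prudent, $f_\top$ has a least fixpoint $p$, and $(p,\top)\in E$ by ($*$).

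Let $\Z\in E$. Then $(\lo\Z,\top)$ belongs to $E$, and its lower bound is $\lo\Z$ because $(\lo\Z,\top)\lp\Z$. So $\lo\Z$ is a fixpoint of $f_\top$. Hence $p\preceq\lo\Z$ and $(p,\top)\lp\Z$. This shows that $(p,\top)$ is the lub.

\emph{Step 2: arbitrary sequences.} Step 1, applied to the sequence of the $(l_i,\top)$ with its own approximator, gives a lub $\V$ of that sequence. Let $v=\lo\V$. Then $l_j\preceq v\preceq\lo\Z$ for all $j$ and all $\Z\in E$.

Suppose first that, for some $i$, no index is $u_i$-critical. By (F1) and $E\neq\emptyset$, the approximant $(v,u_i)$ is defined and is below every member of $E$. Also $\X_j\lp(l_j,u_i)\lp(v,u_i)$ for all $j$. So it is the lub.

Suppose instead that every $i$ has a $u_i$-critical index. Fix $i$, and let $j$ be the least such index. No $k\leq i$ is $u_i$-critical, since $u_i\preceq u_k$ for such $k$. So $j>i$. For $k<j$ we have $\X_k\lp(l_k,u_i)\lp(l_j,u_i)$. Hence $A(l_j,u_i)=\X_j$, and $l_j$ is a fixpoint of $f_{u_i}$. Both alternatives in ($*$) imply $l_j\preceq l$, so it is the least fixpoint. As $l_i\preceq l_j$, the approximant $\X_i$ is prudent. The sequence thus lies in $\RP(A)$ and has a lub $\Y$ there.

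It remains to show that $\Y\lp\Z$ for each $\Z\in E$. Let $u=\up\Z$ and $\Z'=(v,u)$. Then $\Z'\lp\Z$ by (F1), and $\up{\Z'}=u$ by (F2). For all $j$ we have $\X_j\lp(l_j,u)\lp\Z'$. So no index is $u$-critical, and $\Z'\in E$. In particular, $\Z'$ is reliable and $\lo{\Z'}$ is a fixpoint of $f_u$. Let $l$ be any fixpoint of $f_u$. By ($*$), $(l,u)\in E$ and $l=\lo{(l,u)}$. So $v\preceq l$, whence $\Z'\lp(l,u)$ and $\lo{\Z'}\preceq l$. Thus $\St^1(\Z')=\lo{\Z'}$ and $\Z'\in\RP(A)$. Therefore $\Y\lp\Z'\lp\Z$.
\end{proof}

\begin{proof}[Proof that each of (2) and (3) implies (1)]
In both cases $\cB$ is a cpo, by Lemma~\ref{lem:cpo} or by assumption. Fix $l\in\cL$ and let $\X=(l,\top)$. The conditions $l\preceq\lo\Z$, $\X\lp\Z$ and $\lo\X\preceq\lo\Z$ are equivalent. So replacing $l$ by $\lo\X$ changes neither $\cU_l$ nor $\X$, and we may assume $l=\lo\X$.

The set $\cU_l$ contains $\up\X$. By Theorem~\ref{thm:mark}, it suffices to show that each monotone operator $h$ on $\cU_l$ has a least fixpoint. Define
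\[
A(\Z)=\begin{cases}(l,h(\up\Z))&\text{if }\X\lp\Z,\\ \X&\text{otherwise.}\end{cases}
\]
All values of $A$ are above $\X$. With (D2) and (D3), this shows that $A$ is monotone. By (F2), $g_l(u)=h(\up{(l,u)})$ for all $u\succeq l$. So $g_l$ takes its values in $\cU_l$ and agrees with $h$ on $\cU_l$. Hence $g_l$ and $h$ have the same fixpoints.

Assume (2). The approximant $\X$ is reliable, so $\St^1(\X)$ exists by Lemma~\ref{lem:lower}(a), which does not use rootedness. It is the lower bound of a value of $A$, so it is above $\lo\X$. Hence $\X\in\RP(A)$, and $\St^2(\X)=\lfp(g_l)$ exists.

Assume (3), and let $\W$ be the common limit of the terminal inductions. By (F5), $\W=A(\W)$. So $\X\lp\W$ and $\W=(l,h(\up\W))$, and $\up\W$ is a fixpoint of $h$ by (F2). Let $u$ be any fixpoint of $h$. Then $l\preceq u\preceq\up\X$ and $A(l,u)=(l,u)$. So $(\bot,\top),\ \X,\ (l,u)$ is a well-founded induction, consisting of an application refinement and a grounding refinement. Extending it to a terminal one gives $(l,u)\lp\W$, and hence $\up\W\preceq u$.
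\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Let $S\subseteq\cB$ be a non-empty chain. Let $l$ be the lub in $\cL$ of its lower bounds, and let $u$ be the glb in $\cU$ of its upper bounds. By (D3), $\lo\X\preceq\up\Y$ for all $\X,\Y\in S$. The two interlattice properties, applied in turn, give $l\preceq u$. By (D2)--(D4), $(l,u)$ is the lub of $S$. So $\cB$ is a cpo.

Now let $l\in\cL$ be arbitrary, let $T\subseteq\cU_l$, and put $v=\glb_\cU T$. Then $l\preceq v$, and $\up{(l,v)}\in\cU_l$ is a lower bound of $T$. Any lower bound $w\in\cU_l$ of $T$ satisfies $w\preceq v$, so $w=\up{(l,w)}\preceq\up{(l,v)}$ by (F2). Thus every subset of $\cU_l$ has a glb in $\cU_l$, and $\cU_l$ is a complete lattice.
\end{proof}

\subsection{Proofs for Section~\ref{sec:hierarchy}}

\begin{lemma}\label{lem:closed}
If a set space is a cpo, then all its members are closed.
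\end{lemma}

\begin{proof}
Let $S\subseteq\X$ be a non-empty chain, with lub $s$ and glb $t$. The sets $\X\cap c^\uparrow\cap s^\downarrow$, for $c\in S$, form a chain in the space. Their intersection is therefore non-empty. It is contained in $\{s\}$, so $s\in\X$. The sets $\X\cap t^\uparrow\cap c^\downarrow$ give $t\in\X$ in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:largest}]
If $\cB\subseteq\cH$, the canonical decomposition is downward and admissible, by Proposition~\ref{prop:canon} and Corollary~\ref{cor:two}.

Conversely, take an admissible downward decomposition of $\cB$. Let $\X\in\cB$, let $r$ be the root of $\lo\X$, and put $R=(\lo\X,r)$. Since $r\preceq\up\X$, we have $R\subseteq\X$. For $x\in\X$, choose $u$ with $(\bot,u)=x^\downarrow$. Then $\up{\{x\}}\in\cU_{\lo\X}$ by (D3), and $\up{\{x\}}\preceq u$ by (F1). So $r\preceq u$, and $R\subseteq(\bot,u)=x^\downarrow$. As $R$ is non-empty, $\X$ has a least element.

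Now let $\emptyset\neq S\subseteq\X$ and $t=\glb S$. The set $\X\cap t^\uparrow$ is in $\cB$, so it has a least element too. That element is above $t$ and is a lower bound of $S$, so it equals $t$. Hence $t\in\X$. Together with Lemma~\ref{lem:closed}, this shows that $\X$ is a Horn set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:precise}]
Let $\cB$ be the space on which $A$ acts. Bounds and recompositions refer to the given decomposition of $\cB$. By Theorem~\ref{thm:largest}, $\cB\subseteq\cH$, so $\Ult(\X)\subseteq A(\X)$ for all $\X\in\cB$. By (F1), $(l,u)=(l,\top)\cap(\bot,u)$.

\emph{Well-founded fixpoints.} We show that each well-founded induction of $A$ is also one of $\Ult$. Both kinds start at $\cC$ and take intersections at limit ordinals. An application refinement for $A$ is one for $\Ult$. A grounding refinement $\Y=(\lo\X,u)$ for $A$ equals $\X\cap D$ for the Horn downset $D=(\bot,u)$, because $(\bot,u)\subseteq(\bot,\up\X)$. Let $D'$ be the smallest Horn downset containing $\X$. Then $\Y=\X\cap(D\cap D')$ and $\Ult(\Y)\subseteq A(\Y)\subseteq\Y$. So $\Y$ is a grounding refinement for $\Ult$. Thus a terminal induction of $A$ extends to a terminal induction of $\Ult$, and Theorem~\ref{thm:main} gives $\WF(A)\lp\WF(\Ult)$.

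\emph{Stable fixpoints.} Let $x\in\ST(A)$, $\X=\{x\}$ and $u=\up\X$. By (F4), $O(x)=x$ and $\lo\X=\lfp(f_u)$. So $\{x\}$ is reliable for $\Ult$. Hence $H=\St^1_{\Ult}(\{x\})$ exists, and $H=\Ult(H\cap x^\downarrow)$. Put
\[
M=\{l\in\cL^*\mid l\preceq\lo\X\text{ and }H\subseteq(l,\top)\}.
\]
This set is closed under lubs of chains, including the empty chain: in the notation of Lemma~\ref{lem:Lstar}, $H\subseteq\V\subseteq(\lo\V,\top)$. The set $(\bot,u)$ is a downset containing $x$. So each $l\in M$ satisfies $H\cap x^\downarrow\subseteq(l,u)$, and therefore
\[
H=\Ult(H\cap x^\downarrow)\subseteq A(l,u)\subseteq(f_u(l),\top).
\]
Also $f_u(l)\preceq f_u(\lo\X)=\lo\X$. Thus $f_u$ maps the cpo $M$ into itself and has a fixpoint there, which can only be $\lo\X$. It follows that $H\cap x^\downarrow\subseteq(\lo\X,u)=\{x\}$, so $H=\Ult(\{x\})=\{x\}$. Hence $\{x\}\in\RP(\Ult)$. Since $\St_{\Ult}$ is increasing and $\{x\}$ is maximally precise, $x\in\ST(\Ult)$.

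\emph{Groundedness.} Let $x\in\ST(\Ult)$. By (F4), $O(x)=x$, and $\{x\}$ is the least precise fixpoint of the map $K\mapsto\Ult(K\cap x^\downarrow)$. Suppose that $y\leq x$ and $O(y)\wedge x=y$. The Horn sets containing $x$ and $y$ form a cpo. The map sends this cpo into itself, because the image of such a set contains $x$, $O(y)$ and their meet. So it has a fixpoint containing $y$. That fixpoint is a subset of $\{x\}$, so $y=x$.
\end{proof}

\begin{lemma}\label{lem:force}
Let $\cB$ be any set space, let $\X\in\cB$ and let $a,b\in\X$. Let $O$ map the elements of $\X$ to $a$ and all other elements to $b$. Then $\{a\}$ is the only fixpoint of $\Ult_O$. If $a\wedge b\notin\X$, then $a$ is not weakly grounded. If $b\leq y\leq a$ for some $y\notin\X$, then $a$ is not strictly grounded.
\end{lemma}

\begin{proof}
Every value of $\Ult_O$ is a subset of $\X$, and $\Ult_O(\Z)=\{a\}$ whenever $\Z\subseteq\X$. This gives the first claim. If $y=a\wedge b\notin\X$, then $y<a$ and $O(y)\wedge a=y$. If $b\leq y\leq a$ and $y\notin\X$, then $y<a$ and $O(y)\wedge a=b\leq y$.
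\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
\emph{Only if.} Let $\KK(\Ult_O)=\{x\}$, so that $O(x)=x$. Let $y\leq x$ satisfy $O(y)\wedge x=y$ in case (a), or $O(y)\wedge x\leq y$ in case (b). The members of $\cB$ containing $x$ and $y$ form a cpo. If $\Z$ is one of them, then $\Ult_O(\Z)$ contains $x$, $O(y)$ and $O(y)\wedge x$. It therefore contains $y$, by convexity in case (b). So $\Ult_O$ has a fixpoint containing $y$. That fixpoint is a subset of $\{x\}$, so $y=x$.

\emph{If.} In both cases, all forced elements are weakly grounded. By Lemma~\ref{lem:force}, each $\X\in\cB$ is closed under binary meets. By Lemma~\ref{lem:closed}, it is closed. Let $\{s_i\mid i<\kappa\}$ be a non-empty subset of $\X$. By transfinite induction, $\glb\{s_i\mid i<j\}\in\X$ for all $0<j\leq\kappa$: successor steps take a binary meet, and limit steps take the glb of a chain. So $\X$ is a Horn set. In case (b), Lemma~\ref{lem:force} also shows that $\X$ is convex, so it is a flower.
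\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
If $a$ and $b$ are incomparable, then $\X=\{a,b\}$ is convex and does not contain $a\wedge b$. Apply Lemma~\ref{lem:force}.
\end{proof}

\end{document}
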